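# A Short Proof of the Complexity Classification of Sequence Graph Realizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequence graph of a text records which pairs of words occur together in a sliding window of size $w$. Khalife, Ponty and Bulteau classified, for every fixed $w\ge 3$, the problems of deciding whether a graph arises in this way and of counting the sequences that produce it. Both take polynomial time for undirected unweighted graphs, and both are NP-hard when the graph is directed, weighted, or both. We give a short proof of this theorem. The algorithm rests on the fact that a window can be shifted cyclically. The three hardness results follow from the classical problem of partitioning the edges of a tripartite graph into triangles, through one lemma on digraphs whose vertices are ranked modulo $3w$. In the weighted cases, the reduction simply lists the triangles with a fixed separator between them.

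## 1 Introduction

Word embeddings such as GloVe [7], and graph-of-words models [8], summarize a text by the pairs of words that appear close to each other. To measure what such a summary loses, one can try to invert it. Is a given graph the summary of some text, and of how many?

Khalife, Ponty and Bulteau [1] determined the complexity of these questions for every fixed window size $w\ge3$. This article gives a simpler proof of their classification, covering all four types of graphs and both the decision and counting problems.

### 1.1 Definitions and problem statement

Throughout, $w\ge3$ is fixed and $k=w-1\ge 2$. We call the entries of a sequence *letters*. A *factor* is a block of consecutive letters, a *window* is a factor of length $w$, and $u^m$ denotes $m$ copies of the letter $u$.

**Definition 1.** A *co-occurrence* of $x=x_1\cdots x_p$ is a pair of positions $(i,j)$ with $0<j-i\le k$. It *realizes* the arc $(x_i,x_j)$ and the edge $\{x_i,x_j\}$, which are loops if $x_i=x_j$. The *sequence graph* $\Gamma(x)$ has the letters of $x$ as vertices and the realized arcs as arcs. The weight of an arc is the number of co-occurrences realizing it.

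One may forget the weights, the orientations, or both. When orientations are forgotten, the weights of opposite arcs are added. As in [1], the four variants are named DW, DU, GW and GU, where D and G stand for directed and undirected, and W and U for weighted and unweighted. In each variant, a *realization* of $G$ is a sequence whose graph is $G$.

**Problem 1** ($\mathsf{Realizable}_w$).
**Input:** A nonempty graph $G$ of the chosen variant.
**Output:** Whether $G$ has a realization.

**Problem 2** ($\mathsf{NumRealizations}_w$).
**Input:** A nonempty graph $G$ of the chosen variant.
**Output:** The number of realizations of $G$, possibly $+\infty$.

### 1.2 Related work

The only earlier proof of the classification that we know is that of [1]. It treats GU with an undirected auxiliary graph, whose walks are converted into sequences by separate forward and backward rules. Its hardness proofs start from two restrictions of Hamiltonian Path. For DU, it passes through a problem with optional arcs and a prescribed start, and shows by induction that every realization begins with one specific prefix. For DW and GW, it assembles four kinds of gadgets with explicit binomial weights.

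We keep four ideas from [1]: an auxiliary graph on $k$-tuples, optional arcs realized in a prefix, padding letters indexed by position, and the observation that all solutions of the source instance should give the same weights. The simplification comes from three changes.

- One lemma on ranks controls the shape of realizations in all three hard variants.
- The prefix for optional arcs need not be forced, and no start is prescribed.
- A partition into triangles uses every edge of the source graph. The weighted reduction therefore has no leftover edges to absorb, and its weights can be read off a reference sequence.

The auxiliary graph is a subgraph of a de Bruijn graph [4]. Closing walks in such graphs by cyclic shifts is a familiar device from the study of de Bruijn sequences and universal cycles (see [5] for that subject). Lonc, Naroski and Rzążewski [6] proved NP-completeness for tight Euler tours in 3-uniform hypergraphs, where whole windows are prescribed instead of pairs. They classify the orderings of a triple by its nonconsecutive pair, which resembles our use of long co-occurrences.

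The only external result we use is the NP-completeness of our source problem, due to Colbourn [2], who built on Holyer [3].

### 1.3 Paper outline

Section 2 states the theorem. Section 3.1 gives the algorithm for GU. Section 3.2 proves the rank lemma and applies it to DU (Section 3.2.1) and to the weighted variants (Section 3.2.2). Section 4 closes with some remarks.

## 2 Results overview

**Theorem 1** (Khalife, Ponty and Bulteau [1]). *Fix an integer $w\ge3$. The problems $\mathsf{Realizable}_w$ and $\mathsf{NumRealizations}_w$ can be solved in polynomial time in the variant GU. They are NP-hard in each of the variants DU, DW and GW.*

A graph is realizable exactly when its number of realizations is nonzero. It thus suffices to give an algorithm for counting and to prove hardness for deciding. The theorem follows from the three propositions in Table 1.

| Variant | Statement | Main argument |
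|---|---|---|
| GU | Counting is polynomial (Proposition 1) | Cyclic shifts of a window |
| DU | Deciding is NP-hard (Proposition 2) | Orientations force consecutive ranks |
| DW, GW | Deciding is NP-hard (Proposition 3) | Weights force consecutive ranks |

*Table 1: The three parts of the proof, for fixed $w\ge3$.*

## 3 Algorithm and reductions for window sizes $w\ge3$

### 3.1 Polynomial algorithm for undirected unweighted graphs (GU)

**Proposition 1.** *GU-$\mathsf{NumRealizations}_w$ can be solved in polynomial time for every fixed $w\ge3$.*

*Proof.* Let $G=(V,E)$ and $n=|V|$. Call $u_1\cdots u_w\in V^w$ *admissible* if $\{u_i,u_j\}\in E$ for all $i<j$. Let $H$ be the digraph on $V^k$ in which each admissible sequence is an arc from $u_1\cdots u_k$ to $u_2\cdots u_w$. It has at most $n^w$ arcs.

By listing windows, the sequences of length at least $w$ that realize only edges of $G$ correspond to the walks of $H$ with at least one arc. Such a sequence is a realization exactly when the arcs of its walk *cover* $G$, meaning that together they contain every vertex and realize every edge.

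The $w$ cyclic shifts of an admissible sequence are admissible and form a closed walk. Every arc of $H$ therefore lies on a closed walk, so every weakly connected component of $H$ is strongly connected.

If the arcs of some component cover $G$, take a closed walk through all of them. Repeating it gives infinitely many realizations, and we output $+\infty$. Otherwise every realization has length at most $k$, and we count them by testing all $O(n^k)$ candidates. ∎

### 3.2 NP-hardness of the directed and weighted variants

Both reductions start from the following problem.

**Theorem 2** (Colbourn [2]). *Given a simple graph $F$ and a partition of its vertices into independent sets $A,B,C$, it is NP-complete to decide whether the edges of $F$ can be partitioned into triangles.*

This is the graph form of the NP-completeness of completing a partial Latin square. The three parts are the rows, symbols and columns, and two vertices in different parts are joined when no filled cell involves both.

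We assume that every edge of $F$ lies in a triangle, that all degrees are even, and that any two parts are joined by the same number $t$ of edges. These conditions are necessary and easy to test. If one fails, the reduction outputs a fixed unrealizable graph, such as two isolated vertices. By deleting isolated vertices and adding disjoint triangles, we also assume that $F$ has at least $w$ vertices, none of them isolated.

Set $q=3w$.

**Definition 2.** A digraph is *graded* if each vertex has a *rank* in $\mathbb Z/q\mathbb Z$ and each arc increases the rank by one of $1,\dots,k$. In particular, it has no loops. An arc or a co-occurrence is *long* if the ranks of its two letters differ by $\pm k$. A sequence is *ascending* if the rank increases by exactly $1$ from each letter to the next.

**Lemma 1** (Rank lemma). *Let $D$ be a graded digraph. Let $x=x_1\cdots x_p$, with $p\ge w$, be a sequence in which the two letters of every co-occurrence are joined by an arc of $D$, in one direction or the other.*

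*(i) If $x$ realizes only arcs of $D$, then $x$ is ascending.*

*(ii) If $x$ has exactly $p-k$ long co-occurrences, then $x_2\cdots x_{p-w}$ or its reverse is ascending.*

*Proof.* The letters of a window are pairwise adjacent. Represent their ranks by integers, each within distance $k$ of the integer chosen for the first letter. Along an arc between two of these letters, the integer changes by an amount in $[-2k,2k]$. This amount is congruent to one of $1,\dots,k$ modulo $q>3k$, so it is one of $1,\dots,k$. Hence a window carries $w$ consecutive ranks, and the arcs between its letters go from lower to higher. In case (i), every window is therefore in increasing order, as required.

For (ii), write $W_i=x_i\cdots x_{i+k}$. Each of the $p-k$ windows contains exactly one long co-occurrence, formed by its lowest and highest letters. Each of the $p-k$ long co-occurrences lies in some window. Thus none lies in two windows.

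For $2\le i\le p-w$, every co-occurrence in $W_i$ other than $(i,i+k)$ also lies in $W_{i-1}$ or $W_{i+1}$. So $(i,i+k)$ is the long one, and $x_i$ is either lowest or highest in $W_i$.

Suppose that $2\le i<p-w$ and that $x_i$ is lowest in $W_i$. Then $x_{i+k}$ is highest. As $k\ge2$, there is an arc from $x_{i+1}$ to $x_{i+k}$. So $x_{i+1}$ is not highest in $W_{i+1}$, and must be lowest there. It is then second lowest in $W_i$, so its rank is one more than that of $x_i$.

By induction, if $x_2$ is lowest in $W_2$, then $x_2\cdots x_{p-w}$ is ascending. Symmetrically, if $x_2$ is highest, the rank decreases by $1$ at each step. ∎

#### 3.2.1 Reduction for the directed unweighted problem (DU)

**Proposition 2.** *DU-$\mathsf{Realizable}_w$ is NP-hard for every fixed $w\ge3$.*

Following [1], consider a digraph $D$ whose arcs are divided into *compulsory* and *optional* ones. A *solution* of $D$ is a sequence of its vertices that realizes all compulsory arcs and no arc outside $D$. We first encode $F$ by such a digraph, and then eliminate the distinction between the two kinds of arcs.

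**Construction.** Let $a_0c_0,\dots,a_{t-1}c_{t-1}$ be the edges between $A$ and $C$. Define nonempty lists $L_1,\dots,L_{tq}$ by
$$
L_{iq+1}=\{a_i\},\qquad L_{iq+3}=\{b\in B: a_ibc_i\text{ is a triangle}\},\qquad L_{iq+5}=\{c_i\}
$$
for $0\le i<t$, and by $L_j=\{z_j\}$ for every other $j$, where $z_j$ is a fresh *clock letter*. A *filling* is a sequence $y_1\cdots y_{tq}$ with $y_j\in L_j$ for all $j$. For $w=3$, fillings have the form
$$
a_0\,z_2\,\square\,z_4\,c_0\,z_6\,z_7\,z_8\,z_9\;\;a_1\,z_{11}\,\square\,z_{13}\,c_1\,z_{15}\cdots
$$
where each box holds the third vertex of a triangle.

Let $D$ be the union of the unweighted digraphs of all fillings. Its arcs are the pairs in $L_j\times L_{j'}$ with $0<j'-j\le k$. Give the letters of $L_j$ rank $j \bmod q$, so that $A,B,C$ have ranks $1,3,5$. Then $D$ is graded. The arcs from $A$ to $B$ and from $B$ to $C$ are compulsory, and all others are optional.

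**Lemma 2.** *The edges of $F$ can be partitioned into triangles if and only if $D$ has a solution.*

*Proof.* A filling selects one triangle $a_ib_ic_i$ on each edge $a_ic_i$. The compulsory arcs it realizes are the arcs $(a_i,b_i)$ and $(b_i,c_i)$. Since every edge lies in a triangle, the compulsory arcs correspond to all $2t$ edges of $F$ that meet $B$. A filling is thus a solution exactly when its $t$ triangles cover, and hence partition, the $3t$ edges of $F$. It remains to show that every solution $y$ is a factor of a filling, which is then a solution too.

Every vertex of $F$ lies on a compulsory arc, so $|y|\ge w$. By Lemma 1(i), $y$ is ascending. Of any two consecutive letters, at least one is therefore a clock letter. Two successive clock letters $z_j,z_{j'}$ of $y$ are at a distance $d\le2\le k$, so they form an arc and $0<j'-j\le k$. The ranks give $j'-j\equiv d\pmod q$, whence $j'-j=d$.

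We can thus shift the numbering of the positions of $y$ so that each clock letter $z_j$ in $y$ stands at position $j$. Any other letter, at position $j$, has rank $j$ and stands next to $z_{j-1}$ or $z_{j+1}$. It therefore belongs to a list $L_{j'}$ with $|j'-j|\le k+1<q$, and its rank forces $j'=j$. Since all lists are nonempty, $y$ extends to a filling. ∎

**Lemma 3.** *Given a loopless digraph $D$ with at least one compulsory arc, one can build in polynomial time an unweighted digraph $G$ that has a realization if and only if $D$ has a solution.*

*Proof.* Call the vertices of $D$ *old*. Add a *new* letter $\hat v$ for each old letter $v$, and one further new letter $\#$. With products denoting concatenation in any order, put
$$
R_v=v\,\hat v^{\,k}\,\#^k,\qquad
Z=\#^k\;\prod_{v\text{ old}}R_v\;\prod_{(u,v)\text{ optional}}\bigl(u\,\hat u^{\,k-1}R_v\bigr).
$$
Let $G$ be the union of $D$ and $\Gamma(Z)$, without weights. Three facts can be read from $Z$.

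- (a) The arcs between old letters that $Z$ realizes are exactly the optional arcs.
- (b) The only old in-neighbor of $\hat u$ is $u$. Its old out-neighbors are the letters $v$ for which $(u,v)$ is optional.
- (c) The letter $\#$ has no old in-neighbor, and has an arc to every old letter.

If $y$ is a solution of $D$, then $Zy$ realizes $G$, by (a), (c) and the fact that $Z$ ends with $\#^k$.

Conversely, let $x$ realize $G$. Among the co-occurrences $(i,j)$ that realize a compulsory arc, choose one with $i$ smallest. The letter $x_{i+1}$ is old. Otherwise we would have $j>i+1$, and (b) and (c), applied to the arcs $x_i\to x_{i+1}\to x_j$, would make $(x_i,x_j)$ optional.

Two consecutive old letters are distinct, because $D$ has no loops. As $k\ge2$, both are in-neighbors of the next letter, which is therefore old by (b) and (c). Hence the whole suffix $x_ix_{i+1}\cdots$ is old. It realizes only arcs of $D$ by (a), and all compulsory arcs by the choice of $i$. ∎

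Lemmas 2 and 3 together prove Proposition 2.

#### 3.2.2 Reduction for the weighted problems (DW and GW)

**Proposition 3.** *DW-$\mathsf{Realizable}_w$ and GW-$\mathsf{Realizable}_w$ are NP-hard for every fixed $w\ge3$.*

**Construction.** This time, give $A,B,C$ the ranks $1,2,3$. Let $N=n_4n_5\cdots n_q$, where $n_j$ is a fresh letter of rank $j$. For a list $T$ of $t$ triples $(a_i,b_i,c_i)\in A\times B\times C$, put
$$
S(T)=N\;a_1b_1c_1\;N\;a_2b_2c_2\;N\cdots N\;a_tb_tc_t\;N .
$$
This sequence is ascending and has length $p=tq+q-3$.

Call $T$ *balanced* if each vertex $v$ of $F$ occurs $\deg(v)/2$ times in it. The triples need not be triangles. The half-degrees in each part sum to $t$, so we obtain a balanced list $T_0$ by filling the three coordinates independently.

Define $G$ from the weighted digraph $\Gamma(S(T_0))$ as follows. Delete the arcs between vertices of $F$, and insert instead the edges of $F$, each with weight $1$ and directed toward the larger rank. Let $G'$ be the undirected version of $G$.

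*Proof of Proposition 3.* The construction takes polynomial time. We show that the following are equivalent:

1. the edges of $F$ can be partitioned into triangles;
2. $G$ has a realization;
3. $G'$ has a realization.

$(1)\Rightarrow(2)$. The triangles of a partition form a balanced list $T$. Since $|N|\ge k$, letters of different triples never co-occur. So $S(T)$ realizes each edge of $F$ once, in the chosen direction, and no other arc between vertices of $F$.

The letters of $N$ occupy the same positions in $S(T)$ and $S(T_0)$. Each vertex of $F$ occurs equally often in both sequences, and all its occurrences see the same letters of $N$ on each side. Hence all remaining weights agree, and $\Gamma(S(T))=G$.

$(2)\Rightarrow(3)$. Forget the orientations.

$(3)\Rightarrow(1)$. The digraph $G$ is graded. In both $G$ and $\Gamma(S(T_0))$, the total weight between any two of $A,B,C$ is $t$. So the two digraphs have the same total weight, and the same total weight on long arcs. The latter equals $p-k$, because $S(T_0)$ is ascending.

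Let $x$ realize $G'$. The number of co-occurrences of a sequence is a strictly increasing function of its length, so $|x|=p$. Moreover, $x$ has exactly $p-k$ long co-occurrences. By Lemma 1(ii), $x$ or its reverse has an ascending factor of length
$$
p-w-1=tq+2w-4\ge tq+2 .
$$
Exactly $t$ of the first $tq$ letters of this factor have rank $1$. They begin $t$ disjoint factors $abc$ with $a\in A$, $b\in B$ and $c\in C$. Each is a triangle of $F$, since $w\ge3$. No two of these triangles share an edge, since the edges of $F$ have weight $1$. They therefore partition the $3t$ edges of $F$. ∎

This completes the proof of Theorem 1.

## 4 Discussion

The weighted instances above have no loops and have weights at most $t+1$. Their hardness therefore holds with weights written in unary, and does not depend on how undirected loops are counted. With $w$ as a parameter, the proofs also give the consequences noted in [1]: the GU problems are in XP, and the others are para-NP-hard.

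The enumeration of short sequences in Proposition 1 cannot be omitted. For $w\ge3$, a single edge $\{u,v\}$ has exactly two GU realizations, $uv$ and $vu$. The values $0$, $1$ and $+\infty$ listed in [1] are thus not the only possible counts, although this does not affect the theorem.

We have not revisited the separate results of [1] on $w=2$, on W[1]-hardness for GU, on exponential-time algorithms, or on the length of realizations.
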